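\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\theoremstyle{remark}
\newtheorem{example}[proposition]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\para}{\operatorname{par}}
\newcommand{\lin}{\operatorname{span}}
\newcommand{\co}{\operatorname{conv}}
\newcommand{\cl}{\operatorname{cl}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\Limsup}{Lim\,sup}
\newcommand{\set}[2]{\left\{#1\,\middle|\,#2\right\}}
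\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Generalized Hessian kernels beyond cone reducibility]{Generalized Hessian kernels beyond cone reducibility and stability of least-squares problems with atomic regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Smulansky, Hoheisel and Nghia showed that the kernel of the generalized Hessian of a convex function $g$ is the subspace parallel to the subdifferential of $g^*$, provided that $g^*$ is $\mathcal C^2$-cone reducible. We extend this theorem to a strictly larger class, which admits semi-infinite constraints with degenerate contact points. There the kernel is the outer limit of the nearby parallel subspaces, and we determine exactly when the limit can be dropped. The same first-order formula holds at every point for almost every atomic gauge generated by a compact analytic manifold, in all dimensions, and for the Fourier atomic norm of real measures. For least-squares problems with these regularizers, local uniqueness, Lipschitz stability and semismoothness of the solution map are equivalent.
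\end{abstract}

\maketitle

\section{Introduction}

Let $r:\R^n\to\R\cup\{+\infty\}$ be closed, proper and convex. A basic question in the sensitivity analysis of regularized least squares is when the solution map
\begin{equation}\label{eq:S}
S(A,b,\lambda):=\argmin_{x\in\R^n}\ \tfrac12\|Ax-b\|^2+\lambda r(x)
\end{equation}
is single-valued and Lipschitz around given data $(\bar A,\bar b,\bar\lambda)\in\R^{m\times n}\times\R^m\times\R_{++}$. Let $\bar x$ be a solution for these data and $\bar v:=\bar A^T(\bar b-\bar A\bar x)/\bar\lambda$. By \cite[Proposition 3.6]{SHN}, it is sufficient that
\begin{equation}\label{eq:Mord}
\ker\bar A\cap\ker\partial^2r(\bar x|\bar v)=\{0\},
\end{equation}
where $\partial^2r$ is the generalized Hessian. The central theorem of Smulansky, Hoheisel and Nghia \cite[Theorem 4.6]{SHN} turns this into a first-order condition. It states that
\begin{equation}\label{eq:old}
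\ker\partial^2g(\bar x|\bar v)=\para\partial g^*(\bar v)
\end{equation}
for every closed, proper, convex $g$ whose conjugate is $\mathcal C^2$-cone reducible at $\bar v\in\partial g(\bar x)$, and that ``$\supseteq$'' holds if $g^*$ is twice epi-differentiable at $\bar v$. The authors ask how far \eqref{eq:old} extends.

The $\ell_1$, group and nuclear norms satisfy \eqref{eq:old}. Other atomic gauges \cite{CRPW} often do not. We will see that \eqref{eq:old} fails for the Fourier atomic norm used in super-resolution, and for the gauges generated by an open set of closed curves in $\R^3$. The object that takes the place of the parallel subspace is
\begin{equation}\label{eq:L}
\cL g(\bar x|\bar v):=\Limsup_{(x,v)\to(\bar x,\bar v),\ v\in\partial g(x)}\para\partial g^*(v),
\end{equation}
which still involves first-order information only. This paper is about the formula
\begin{equation}\label{eq:new}
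\ker\partial^2g(\bar x|\bar v)=\cL g(\bar x|\bar v).
\end{equation}

\subsection{Contributions}
There are three main results.
\medskip

\noindent
I) Theorem~\ref{thm:main} shows that
$\para\partial g^*(\bar v)\subseteq\cL g(\bar x|\bar v)\subseteq\ker\partial^2g(\bar x|\bar v)$
for every closed, proper, convex $g$, with no epi-differentiability assumption. It establishes \eqref{eq:new} when $g^*$ is \emph{versally reducible}. This notion allows a $\mathcal C^{1,1}$ cone constraint together with semi-infinite constraints, whose contact points may have any corank and any finite multiplicity. Within this class, \eqref{eq:old} holds if and only if all contact points are nondegenerate. The case without contact points already contains \cite[Theorem 4.6]{SHN}.
\medskip

\noindent
II) Theorem~\ref{thm:generic} dispenses with reducibility assumptions for generic atomic gauges. If the atoms are parametrized analytically by a compact manifold, then, after almost every polynomial perturbation of sufficiently high degree, \eqref{eq:new} holds at \emph{every} point of $\gph\partial g$.
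\medskip

\noindent
III) For these gauges, and for the Fourier atomic norm, $S$ is Lipschitz and semismooth wherever it is locally single-valued (Theorem~\ref{thm:stab}). In the Fourier case we compute the kernel explicitly, and stability becomes a rank condition (Corollary~\ref{cor:Fourier}).
\medskip

We also answer question iii) of \cite[Section 6]{SHN} in the negative (Example~\ref{ex:PLQ}).

\subsection{Related work}
First-order conditions for the Lipschitz continuity of $S$ were given by Berk et al.\ \cite{BBH} for the LASSO, by Nghia \cite{Ngh} for a class that includes the group and nuclear norms, and by Cui et al.\ \cite{CHNS} for regularizers with $\mathcal C^2$-cone reducible conjugates. The proof of \eqref{eq:old} in \cite{SHN} rests on \cite{CHNS}. Later work treats isolated calmness \cite{NPVV} and Hausdorff Lipschitz continuity of set-valued solution maps \cite{YYZ}.

Some degenerate situations are understood when there are finitely many pieces. For piecewise linear-quadratic functions, a union of nearby parallel subspaces occurs in the proof of \cite[Theorem 4.1]{MR} by Mordukhovich and Rockafellar. This is the closest precedent for \eqref{eq:L} that we know. Gfrerer and Mordukhovich \cite{GM} study tilt stability in degenerate nonlinear programs. With a continuum of constraints it is customary to assume that contact points are nondegenerate, as in the reduction approach to semi-infinite programming \cite[Section 5.4]{BS} and the source condition of Duval and Peyr\'e \cite{DP}.

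The use of singularity theory to describe convex hulls goes back to Zakalyukin \cite{Zak} and Sedykh \cite{Sed}. What connects it to generalized Hessians here is Lemma~\ref{lem:quad}. Its proof combines a penalization in the style of Br{\o}ndsted and Rockafellar \cite{BR} with a classical device from cubature \cite{Str}, namely integrating the square of a function that vanishes at the nodes.

\subsection{Organization}
Section~\ref{sec:prelim} collects background material. Section~\ref{sec:quad} proves the quadrature lemma. The kernel formulas are in Section~\ref{sec:kernel}, and their consequences for \eqref{eq:S} are in Section~\ref{sec:stab}. Section~\ref{sec:final} lists open questions.
\medskip

\noindent
\emph{Notation:} $\B$ is the closed Euclidean unit ball of the space at hand, and $e_i$ is the $i$th unit vector. For a convex set $C$ we write $\para C:=\lin(C-C)$, and $N_C$, $\delta_C$, $\sigma_C$ denote its normal cone, indicator and support function. \emph{Smooth} means $\mathcal C^\infty$. All measures are finitely supported, and they are nonnegative unless called signed.

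\section{Preliminaries}\label{sec:prelim}

\subsection{Tools from variational analysis}
We follow \cite{RW}. For a closed, proper, convex $g$ and $\bar v\in\partial g(\bar x)$, the \emph{generalized Hessian} $\partial^2g(\bar x|\bar v)$ is the coderivative of $\partial g$. In terms of the limiting normal cone, its kernel is
\[
\ker\partial^2g(\bar x|\bar v)=\set{w}{(0,-w)\in N_{\gph\partial g}(\bar x,\bar v)}.
\]
We will work with the following description by secants. It is close in spirit to the results of Gfrerer and Outrata \cite{GO} on monotone maps.

\begin{lemma}[Secants]\label{lem:sec}
We have $w\in\ker\partial^2g(\bar x|\bar v)$ if and only if there are $(x_k,v_k),(x_k',v_k')\to(\bar x,\bar v)$ in $\gph\partial g$ and positive $\tau_k\to0$ with
\begin{equation}\label{eq:sec}
(x_k-x_k')/\tau_k\to w,\qquad (v_k-v_k')/\tau_k\to0.
\end{equation}
\end{lemma}

\begin{proof}
The map $P:=(I+\partial g)^{-1}$ is nonexpansive, and $\gph\partial g$ consists of the points $(P(z),z-P(z))$. Put $\bar z:=\bar x+\bar v$, and let $\mathcal J$ be the set of limits of Jacobians $DP(z_k)$ with $z_k\to\bar z$. Every $E\in\mathcal J$ has norm at most one, so $E$ and $E^T$ have the same fixed vectors. By strict convexity of the Euclidean ball, each of the inclusions $w\in\co\set{Ew}{E\in\mathcal J}$ and $w\in\co\set{E^Tw}{E\in\mathcal J}$ is therefore equivalent to
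\begin{equation}\label{eq:fix}
Ew=w\quad\text{for some }E\in\mathcal J.
\end{equation}
A linear change of variables shows that $w\in\ker\partial^2g(\bar x|\bar v)$ if and only if $-w\in D^*P(\bar z)(-w)$. The coderivative $D^*P(\bar z)(u)$ lies between $\set{E^Tu}{E\in\mathcal J}$ and the convex hull of this set \cite[Theorem 9.62]{RW}. Hence the kernel consists of the vectors satisfying \eqref{eq:fix}.

If \eqref{eq:fix} holds with $E=\lim DP(z_k)$, then $(P(z_k+\tau_kw)-P(z_k))/\tau_k\to w$ for sufficiently small $\tau_k$. This gives \eqref{eq:sec}. Conversely, assume \eqref{eq:sec}. Apply the mean value theorem \cite[Proposition 2.6.5]{Cla} to $P$ between $x_k+v_k$ and $x_k'+v_k'$, and divide by $\tau_k$. Upper semicontinuity of the Clarke Jacobian gives $w\in(\co\mathcal J)w$, hence \eqref{eq:fix}.
\end{proof}

For a closed convex set $\Theta$ and $\bar y\in N_\Theta(\bar z)$, we abbreviate
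\[
\cK_\Theta(\bar z,\bar y):=\ker\partial^2\sigma_\Theta(\bar y|\bar z),\qquad
\cL_\Theta(\bar z,\bar y):=\cL\sigma_\Theta(\bar y|\bar z).
\]
Thus $\cK_\Theta(\bar z,\bar y)$ consists of the limits of $(y_k-y_k')/\tau_k$, where $(z_k,y_k)$ and $(z_k',y_k')$ tend to $(\bar z,\bar y)$ in $\gph N_\Theta$, $\tau_k\to0$, and $z_k-z_k'=o(\tau_k)$. The set $\cL_\Theta(\bar z,\bar y)$ is the outer limit of $\lin N_\Theta(z)$ as $(z,y)\to(\bar z,\bar y)$ in $\gph N_\Theta$.

We also use a standard consequence of the formula for the subdifferential of a maximum \cite[Theorem 10.31]{RW}. Let $\alpha,\beta$ be continuous on a compact set $T$, and let $\Theta=\set{z}{\alpha+\ip z\beta\ge0\text{ on }T}$. If some $z$ satisfies all these inequalities strictly, then for every $z\in\Theta$
\begin{equation}\label{eq:normal}
N_\Theta(z)=\set{-\textstyle\int\beta\,d\mu}{\mu\text{ is a measure on the zero set of }\alpha+\ip z\beta}.
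\end{equation}

\subsection{Tools from singularity theory}
Let $\mathcal E_d$ be the ring of germs of smooth functions at $0\in\R^d$, and let $\fm$ be its maximal ideal. The \emph{Tjurina algebra} of $f\in\fm$ is
\[
Q(f):=\mathcal E_d/(f,\partial_1f,\dots,\partial_df).
\]
Square brackets denote classes in $Q(f)$. We need Mather's versality theorem for contact equivalence; see \cite[\S8]{AGV} or \cite{Mar}.

\begin{theorem}[Versality]\label{thm:Mather}
Let $f\in\fm$, and let $\varphi=(\varphi_1,\dots,\varphi_\kappa)$ be germs whose classes span $Q(f)$. Put $p_c:=f+\ip c\varphi$. For every smooth germ $G(t,y)$ at $(0,0)$ with $G(\cdot,0)=f$, there are smooth germs $u,\Phi,\psi$ with $u(t,0)=1$, $\Phi(t,0)=t$, $\psi(0)=0$ and
\begin{equation}\label{eq:Mather}
G(t,y)=u(t,y)\,p_{\psi(y)}(\Phi(t,y)).
\end{equation}
\end{theorem}

\begin{lemma}[Interpolation]\label{lem:Hermite}
Let $t_1,\dots,t_s$ be distinct points of a smooth submanifold of $\R^D$. Any Taylor polynomials of degree less than $q$, prescribed in local charts at these points, are attained by a polynomial on $\R^D$ of degree at most $sq-1$.
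\end{lemma}

\begin{proof}
By linearity we may assume that the data at $t_2,\dots,t_s$ vanish. For $j\ge2$ choose an affine function $l_j$ with $l_j(t_j)=0\ne l_j(t_1)$. The product $\prod_{j\ge2}l_j^q$ is nonzero at $t_1$, so multiplying it by a suitable polynomial of degree less than $q$ matches the data there.
\end{proof}

\subsection{Tools from tame geometry}
\emph{Definable} means definable in the o-minimal structure $\R_{\rm an}$, i.e., globally subanalytic \cite{vdD,DM}. Semialgebraic sets and analytic maps on compact analytic submanifolds are definable, as is any set obtained from them by a first-order formula. We use three facts.
\begin{itemize}
\item[(T1)] For each finite $q$, a definable set has a finite partition into $\mathcal C^q$ manifolds (strata) that satisfies Whitney's condition (a) \cite[4.8]{DM}. That is, if $z_k\to\bar z$ in the set and $\omega_k\to\omega$, with $\omega_k$ normal at $z_k$ to the stratum of $z_k$, then $\omega$ is normal at $\bar z$ to the stratum of $\bar z$.
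\item[(T2)] If $Y\subseteq\R^i\times\R^j$ is definable, then its fibers satisfy $(\cl Y)_\pi=\cl(Y_\pi)$ for almost every $\pi\in\R^i$. Indeed, by Hardt triviality \cite[Chapter 9]{vdD}, the pair $(\R^i\times\R^j,Y)$ is topologically trivial over each member of a finite definable partition of $\R^i$. The identity holds on the interior of each member.
\item[(T3)] Locally Lipschitz definable maps are semismooth, and in particular directionally differentiable \cite{BDL}.
\end{itemize}

\section{A quadrature lemma for nonnegative functions}\label{sec:quad}

In this section $f$ is smooth near $\B\subseteq\R^d$ and nonnegative on $\B$. We assume that the origin is its only zero in $\B$ and that $\kappa:=\dim Q(f)<\infty$. Since $f$ and $\nabla f$ vanish at $0$, we have $[1]\neq0$. Fix smooth functions $\varphi=(\varphi_1,\dots,\varphi_\kappa)$ on $\R^d$, with $\varphi_1=1$, whose classes form a basis of $Q(f)$. With $p_c=f+\ip c\varphi$, put
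\[
\Omega(f):=\set{c\in\R^\kappa}{p_c\ge0\text{ on }\B},\qquad Z(c):=\set{t\in\B}{p_c(t)=0}.
\]
The closed convex set $\Omega(f)$ is our local model. We first record what Theorem~\ref{thm:Mather} says about it.

\begin{lemma}\label{lem:local}
Let $G$ be smooth near $\B\times\{0\}$ with $G(\cdot,0)=f$, and take $u,\Phi,\psi$ from Theorem~\ref{thm:Mather}. The following hold for all $y$ near $0$ and all directions $y'$:
\begin{itemize}
\item[(a)] $G(\cdot,y)\ge0$ on $\B$ if and only if $\psi(y)\in\Omega(f)$. In that case $\Phi(\cdot,y)$ maps the zeros of $G(\cdot,y)$ in $\B$ bijectively onto $Z(\psi(y))$.
\item[(b)] $D\psi(0)y'$ is the coordinate vector of $[D_yG(\cdot,0)y']$ in the basis $[\varphi_i]$.
\item[(c)] If $\psi(y)\in\Omega(f)$, $t\in\B$ and $G(t,y)=0$, then
\[
D_yG(t,y)y'=u(t,y)\ip{D\psi(y)y'}{\varphi(\Phi(t,y))}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Choose $\varepsilon\in(0,\frac12)$ such that \eqref{eq:Mather} holds near $2\varepsilon\B\times\{0\}$. For small $y$, the function $u(\cdot,y)$ is positive and $\Phi(\cdot,y)$ is injective on $2\varepsilon\B$, with $\varepsilon\B\subseteq\Phi(2\varepsilon\B,y)\subseteq\operatorname{int}\B$. Moreover, $G(\cdot,y)$ and $p_{\psi(y)}$ are both positive on $\B\setminus\varepsilon\B$. This gives (a). Differentiating \eqref{eq:Mather} yields
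\[
D_yG\,y'=(D_yu\,y')\,p_\psi(\Phi)+u\ip{\nabla p_\psi(\Phi)}{D_y\Phi\,y'}+u\ip{D\psi\,y'}{\varphi(\Phi)}.
\]
At $y=0$ the first two terms lie in the ideal that defines $Q(f)$, which proves (b). In the situation of (c) they vanish, because $\Phi(t,y)$ is an interior zero of the nonnegative function $p_{\psi(y)}$.
\end{proof}

Consider the set
\[
\Xi:=\Limsup_{c\to0,\ c\in\Omega(f)}\ \lin\varphi(Z(c)).
\]
The next lemma is the key step of the paper. It passes from measures carried by approximate zeros to measures carried by exact zeros of a nearby nonnegative function.

\begin{lemma}[Quadrature]\label{lem:quad}
Let $c_k\to0$ in $\Omega(f)$, let $\tau_k>0$, and let $\rho_k$ be signed measures on $\B$ with $\sup_k|\rho_k|(\B)<\infty$. If
\[
\frac1{\tau_k^2}\int p_{c_k}\,d|\rho_k|\to0
\qquad\text{and}\qquad
w_k:=\frac1{\tau_k}\int\varphi\,d\rho_k\to w,
\]
then $w\in\Xi$.
\end{lemma}

\begin{proof}
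We first enlarge the family $p_c$ by the products $\varphi_i\varphi_j$. Give $\R^{\kappa\times\kappa}$ the Frobenius norm, and put
\[
G(t,\Gamma):=f(t)+\varphi(t)^T\Gamma\varphi(t),\qquad
\widehat\Omega:=\set{\Gamma\in\R^{\kappa\times\kappa}}{G(\cdot,\Gamma)\ge0\text{ on }\B}.
\]
Since $\varphi_1=1$, the matrix $\Gamma_k:=e_1c_k^T$ satisfies $G(\cdot,\Gamma_k)=p_{c_k}$ and lies in $\widehat\Omega$. Let $\tilde\Gamma_k$ minimize the strongly convex function
\[
\Gamma\mapsto\int G(\cdot,\Gamma)\,d|\rho_k|+\frac{\tau_k^2}2\|\Gamma-\Gamma_k\|^2
\]
over $\widehat\Omega$, and put $\varepsilon_k:=\|\tilde\Gamma_k-\Gamma_k\|$. The integral is nonnegative on $\widehat\Omega$, so comparison with $\Gamma_k$ gives $\frac12\tau_k^2\varepsilon_k^2\le\int p_{c_k}\,d|\rho_k|$. Hence $\varepsilon_k\to0$ and $\tilde\Gamma_k\to0$.

Let $Z_k$ be the zero set of $G(\cdot,\tilde\Gamma_k)$ in $\B$. By the optimality condition and \eqref{eq:normal}, there is a measure $\nu_k$ on $Z_k$ with
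\[
\int\varphi\varphi^Td|\rho_k|+\tau_k^2(\tilde\Gamma_k-\Gamma_k)=\int\varphi\varphi^Td\nu_k.
\]
Let $\xi$ be a unit vector orthogonal to $\varphi(Z_k)$. Multiplying the last identity by $\xi$ on both sides gives $\int\ip\xi\varphi^2d|\rho_k|\le\tau_k^2\varepsilon_k$. By the Cauchy--Schwarz inequality, $\ip\xi{w_k}^2\le|\rho_k|(\B)\,\varepsilon_k$. This bound does not depend on $\xi$, so
\begin{equation}\label{eq:dist}
\operatorname{dist}\big(w_k,\lin\varphi(Z_k)\big)\to0.
\end{equation}

We now return to the original family. Apply Lemma~\ref{lem:local} to $G$. By part (a), $\tilde c_k:=\psi(\tilde\Gamma_k)$ lies in $\Omega(f)$ for large $k$, and $\tilde c_k\to0$. Define $E_k\in\R^{\kappa\times\kappa}$ by $E_k\xi:=D\psi(\tilde\Gamma_k)(e_1\xi^T)$. The derivative of $G$ in the direction $e_1\xi^T$ is $\ip\xi\varphi$. Part (b) therefore gives $E_k\to I$, and part (c) gives
\[
\varphi(t)=u(t,\tilde\Gamma_k)\,E_k^T\varphi(\Phi(t,\tilde\Gamma_k))\qquad(t\in Z_k).
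\]
Thus $\lin\varphi(Z_k)\subseteq E_k^T\lin\varphi(Z(\tilde c_k))$. Together with \eqref{eq:dist}, this proves $w\in\Xi$.
\end{proof}

\begin{proposition}\label{prop:model}
Let $\Omega=\Omega(f)$ and $\bar\eta\in N_\Omega(0)$. Then $\cK_\Omega(0,\bar\eta)\subseteq\cL_\Omega(0,\bar\eta)=\Xi$. Moreover, $\Xi=\lin N_\Omega(0)$ if and only if $\nabla^2f(0)$ is nonsingular.
\end{proposition}

\begin{proof}
By \eqref{eq:normal}, $\lin N_\Omega(c)=\lin\varphi(Z(c))$ and $\bar\eta=-\gamma\varphi(0)$ with $\gamma\ge0$. In particular $\cL_\Omega(0,\bar\eta)\subseteq\Xi$. If $c_k\to0$ produces a nonzero element of $\Xi$, then for large $k$ we can pick $t_k\in Z(c_k)$. Necessarily $t_k\to0$, so the normals $-\gamma\varphi(t_k)\in N_\Omega(c_k)$ tend to $\bar\eta$. Hence $\cL_\Omega(0,\bar\eta)=\Xi$.

Let $w\in\cK_\Omega(0,\bar\eta)$. Take $(c_k,\eta_k),(c_k',\eta_k')\to(0,\bar\eta)$ in $\gph N_\Omega$ with $(\eta_k-\eta_k')/\tau_k\to w$ and $c_k-c_k'=o(\tau_k)$. Write $\eta_k=-\int\varphi\,d\mu_k$ and $\eta_k'=-\int\varphi\,d\mu_k'$, with measures on $Z(c_k)$ and $Z(c_k')$, respectively. Their masses are bounded because $\varphi_1=1$. For $\rho_k:=\mu_k'-\mu_k$ we have $\tau_k^{-1}\int\varphi\,d\rho_k\to w$ and
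\[
\int p_{c_k}\,d|\rho_k|\le\int p_{c_k}\,d\mu_k'+\int p_{c_k'}\,d\mu_k=\ip{c_k-c_k'}{\eta_k-\eta_k'}=o(\tau_k^2).
\]
Lemma~\ref{lem:quad} gives $w\in\Xi$.

If $\nabla^2f(0)$ is nonsingular, the $\partial_if$ generate $\fm$. Then $\kappa=1$ and $\Xi=\R=\lin N_\Omega(0)$. Otherwise take $\zeta\ne0$ with $\nabla^2f(0)\zeta=0$. Apply Lemma~\ref{lem:quad} with $c_k=0$, $\tau_k\downarrow0$, and $\rho_k$ the unit mass at $\tau_k\zeta$ minus the unit mass at $0$. Since $f(\tau_k\zeta)=o(\tau_k^2)$, we get $D\varphi(0)\zeta\in\Xi$. Differentiation at $0$ in the direction $\zeta$ annihilates the ideal $(f,\partial_1f,\dots,\partial_df)$, so it is a nonzero functional on $Q(f)$. Hence $D\varphi(0)\zeta\neq0$. The first coordinate of this vector is zero, so it does not lie in $\R\varphi(0)=\lin N_\Omega(0)$.
\end{proof}

\section{The kernel of the generalized Hessian and versal reducibility}\label{sec:kernel}

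\subsection{Versally reducible conjugates}

\begin{definition}[Versal reducibility]\label{def:versal}
A closed convex set $\Theta$ is \emph{versally reducible} at $\bar z\in\Theta$ if, for some neighborhood $V$ of $\bar z$,
\[
\Theta\cap V=\set{z\in V}{h(z)\in K,\ \ F_j(t,z)\ge0\ \text{ for all }t\in\B\subseteq\R^{d_j},\ j=1,\dots,s},
\]
where $s\ge0$ and the following hold:
\begin{itemize}
\item[(i)] $K\subseteq\R^\ell$, $\ell\ge0$, is a pointed closed convex cone, and $h:V\to\R^\ell$ is $\mathcal C^{1,1}$ with $h(\bar z)=0$.
\item[(ii)] $F_j$ is smooth near $\B\times V$, and the zero set of $f_j:=F_j(\cdot,\bar z)$ in $\B$ is $\{0\}$.
\item[(iii)] The linear map
\[
z'\mapsto\big(Dh(\bar z)z',\,[D_zF_1(\cdot,\bar z)z'],\dots,[D_zF_s(\cdot,\bar z)z']\big)
\]
is onto $\R^\ell\times Q(f_1)\times\dots\times Q(f_s)$.
\end{itemize}
The $j$th \emph{contact} is \emph{nondegenerate} if $\nabla^2f_j(0)$ is nonsingular. A closed, proper, convex function is versally reducible at a point of its domain if its epigraph is versally reducible at the corresponding point of its graph.
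\end{definition}

For $s=0$ and $h\in\mathcal C^2$ this is $\mathcal C^2$-cone reducibility \cite[Definition 4.1]{SHN}. Condition (iii) is the infinitesimal versality condition of singularity theory, and it forces $\dim Q(f_j)<\infty$. For nondegenerate contacts it is the usual linear independence of active gradients.

\begin{proposition}\label{prop:sets}
Let $\Theta$ be versally reducible at $\bar z$, and let $\bar y\in N_\Theta(\bar z)$. Then $\cK_\Theta(\bar z,\bar y)\subseteq\cL_\Theta(\bar z,\bar y)$. Moreover, $\cL_\Theta(\bar z,\bar y)=\lin N_\Theta(\bar z)$ if and only if all contacts are nondegenerate.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:local} to each $F_j$, with parameter $z-\bar z$, to obtain maps $\psi_j(z)$. Put
\begin{equation}\label{eq:H}
H:=(h,\psi_1,\dots,\psi_s),\qquad\Omega:=K\times\Omega(f_1)\times\dots\times\Omega(f_s).
\end{equation}
By part (a), $\Theta=H^{-1}(\Omega)$ near $\bar z$. By part (b) and condition (iii), $DH(\bar z)$ is surjective. Therefore $N_\Theta(z)=DH(z)^TN_\Omega(H(z))$ for $z\in\Theta$ near $\bar z$ \cite[Exercise 6.7]{RW}, and $DH(z)^T$ has a left inverse that depends continuously on $z$. Write $\bar y=DH(\bar z)^T\bar\eta$. Every sequence tending to $0$ is eventually of the form $H(z_k)$ with $z_k\to\bar z$. It follows that
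\[
\cL_\Theta(\bar z,\bar y)=DH(\bar z)^T\cL_\Omega(0,\bar\eta).
\]
Next, let $(z_k,y_k),(z_k',y_k')\to(\bar z,\bar y)$ in $\gph N_\Theta$. Write $y_k=DH(z_k)^T\eta_k$ and $y_k'=DH(z_k')^T\eta_k'$. Then $\eta_k,\eta_k'\to\bar\eta$ and, as $DH$ is Lipschitz,
\[
y_k-y_k'=DH(z_k)^T(\eta_k-\eta_k')+O(\|z_k-z_k'\|).
\]
If $(y_k-y_k')/\tau_k$ converges and $z_k-z_k'=o(\tau_k)$, then $(\eta_k-\eta_k')/\tau_k$ converges and $H(z_k)-H(z_k')=o(\tau_k)$. Hence
\[
\cK_\Theta(\bar z,\bar y)\subseteq DH(\bar z)^T\cK_\Omega(0,\bar\eta).
\]
By their sequential descriptions, $\cK_\Omega$ is contained in the product of the sets $\cK$ of the factors of $\Omega$, and $\cL_\Omega$ equals the product of their sets $\cL$. For the factor $K$, pointedness gives $\lin N_K(0)=\R^\ell$, so its set $\cL$ is all of $\R^\ell$. Both claims now follow from Proposition~\ref{prop:model}, applied to the remaining factors.
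\end{proof}

We come to the main theorem.

\begin{theorem}[The kernel of the generalized Hessian]\label{thm:main}
Let $g:\R^n\to\R\cup\{+\infty\}$ be closed, proper and convex, and let $(\bar x,\bar v)\in\gph\partial g$.
\begin{itemize}
\item[(a)] We have $\para\partial g^*(\bar v)\subseteq\cL g(\bar x|\bar v)\subseteq\ker\partial^2g(\bar x|\bar v)$.
\item[(b)] If $g^*$ is versally reducible at $\bar v$, then
\[
\ker\partial^2g(\bar x|\bar v)=\cL g(\bar x|\bar v).
\]
\item[(c)] In the situation of {\rm(b)}, $\ker\partial^2g(\bar x|\bar v)=\para\partial g^*(\bar v)$ if and only if all contacts are nondegenerate. In particular, this equality holds if $s=0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The first inclusion comes from constant sequences. For the second, let $(x_k,v_k)\to(\bar x,\bar v)$ in $\gph\partial g$ and $w_k\to w$ with $w_k\in\para\partial g^*(v_k)$. After moving $x_k$ by at most $1/k$, we may assume that it lies in the relative interior of $\partial g^*(v_k)$. Then $x_k':=x_k-\tau_kw_k\in\partial g^*(v_k)$ for some $\tau_k\in(0,1/k)$. Lemma~\ref{lem:sec} applies with $v_k'=v_k$.
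\smallskip

\noindent
(b) Put $\Theta:=\epi g^*$, $\bar z:=(\bar v,g^*(\bar v))$ and $\bar y:=(\bar x,-1)$. Recall that $(x,-1)\in N_\Theta(z)$ if and only if $z=(v,g^*(v))$ with $x\in\partial g^*(v)$. For such $x,v,z$, define $\Lambda_x(u,\beta):=u+\beta x$. We claim that
\begin{equation}\label{eq:Lam}
\lin N_\Theta(z)=\Lambda_x^{-1}(\para\partial g^*(v));
\end{equation}
compare \cite[Proposition 2.1]{CHNS}. The right-hand side is spanned by $(x,-1)$ and the vectors $(x'-x,0)$ with $x'\in\partial g^*(v)$, which gives ``$\supseteq$''. Conversely, if $(u,\beta)\in N_\Theta(z)$, then $\beta\le0$ and $(u+x,\beta-1)\in N_\Theta(z)$. Thus $(u+x)/(1-\beta)\in\partial g^*(v)$, and subtracting $x$ shows that $u+\beta x\in\para\partial g^*(v)$. This proves \eqref{eq:Lam}.

For $(x,v),(x',v')\in\gph\partial g$, the subgradient inequality gives
\begin{equation}\label{eq:val}
|g^*(v)-g^*(v')|\le\max\{\|x\|,\|x'\|\}\,\|v-v'\|.
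\end{equation}
Every vector near $\bar y$ is a positive multiple of some $(x,-1)$ with $x$ near $\bar x$. Passing to limits in \eqref{eq:Lam} and using \eqref{eq:val}, we obtain
\begin{equation}\label{eq:LL}
\cL g(\bar x|\bar v)=\Lambda_{\bar x}\big(\cL_\Theta(\bar z,\bar y)\big).
\end{equation}
Now let $w\in\ker\partial^2g(\bar x|\bar v)$. Lemma~\ref{lem:sec} and \eqref{eq:val} give $(w,0)\in\cK_\Theta(\bar z,\bar y)$. By Proposition~\ref{prop:sets} and \eqref{eq:LL}, $w\in\cL g(\bar x|\bar v)$.
\smallskip

\noindent
(c) By \eqref{eq:Lam} and \eqref{eq:LL}, $\cL g(\bar x|\bar v)=\para\partial g^*(\bar v)$ if and only if $\cL_\Theta(\bar z,\bar y)=\lin N_\Theta(\bar z)$. Apply Proposition~\ref{prop:sets}.
\end{proof}

\subsection{Generic atomic gauges}\label{sec:gauge}
Let $T\subseteq\R^D$ be a compact real-analytic submanifold without boundary, of dimension $d\ge1$. Let $\Sigma$ be either $\{1\}$ or $\{-1,1\}$. A real-analytic map $a:T\to\R^n$ defines the \emph{atoms} $\epsilon a(t)$, with $\epsilon\in\Sigma$ and $t\in T$, and the \emph{atomic gauge}
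\[
r_a(x):=\inf\Big\{\sum_i\gamma_i\ \Big|\ x=\sum_i\gamma_i\epsilon_ia(t_i),\ \gamma_i\ge0,\ \epsilon_i\in\Sigma,\ t_i\in T\Big\}.
\]
It is a norm if $\Sigma=\{-1,1\}$ and $a(T)$ spans $\R^n$. In all cases $r_a=\sigma_{\Theta_a}$, where
\[
\Theta_a:=\set{v}{1-\epsilon\ip{a(t)}v\ge0\ \text{ for all }\epsilon\in\Sigma,\ t\in T}.
\]
The points $t$ at which one of these inequalities is active are the \emph{contact points} of $v$. By \eqref{eq:normal}, $\partial r_a^*(v)=N_{\Theta_a}(v)$ is the convex cone generated by the corresponding atoms.

The following example shows that genericity does not restore \eqref{eq:old}, and that \eqref{eq:new} does not hold for every atomic gauge.

\begin{example}\label{ex:curves}
(a) Let $T$ be the circle, $\Sigma=\{1\}$, $a(t)=(\cos t,\sin t,\cos2t)$ and $F(t,v):=1-\ip{a(t)}v$. For $\bar v=(\frac43,0,-\frac13)$ we have $F(t,\bar v)=\frac23(1-\cos t)^2$. The only contact point is $t=0$. It is degenerate, with Tjurina algebra $\mathcal E_1/(t^3)$. The vectors $a(0),a'(0),a''(0)$ are linearly independent, so $\Theta_a$ is versally reducible at $\bar v$. The same then holds for $r_a^*$, whose epigraph is $\Theta_a\times\R_+$. By Theorem~\ref{thm:main}, \eqref{eq:new} holds at $\bar v$ and \eqref{eq:old} fails.

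This persists under $\mathcal C^4$-small perturbations of $a$. Indeed, the system $F=\partial_tF=\partial_t^2F=\partial_t^3F=0$ has an invertible Jacobian at $(0,\bar v)$, so the perturbed system has a nearby solution $(\tilde t,\tilde v)$. The perturbed function $F(\cdot,\tilde v)$ has a positive fourth derivative near $0$ and is positive elsewhere. It is therefore nonnegative, with a single zero of order four, and the same argument applies.

(b) The $\ell_4$ norm $r$ on $\R^2$ is the atomic gauge of its unit circle, which is an analytic curve. At $\bar x=\bar v=e_1$ we have $\nabla^2r(\bar x)=0$, so the kernel is $\R^2$. For $(x,v)\in\gph\partial r$ nearby, $\partial r^*(v)=\R_+x$. Hence $\cL r(\bar x|\bar v)=\R e_1$.
\hfill$\diamond$
\end{example}

Let $\Pi_N$ be the space of polynomials on $\R^D$ of degree at most $N$, with any inner product.

\begin{theorem}[Generic atomic gauges]\label{thm:generic}
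Let $a_0:T\to\R^n$ be real-analytic and $N\ge n^{d+1}+2n$. For Lebesgue almost every $\pi\in(\Pi_N)^n$, the gauge $r=r_{a_0+\pi}$ satisfies
\[
\ker\partial^2r(\bar x|\bar v)=\cL r(\bar x|\bar v)\qquad\text{for all }(\bar x,\bar v)\in\gph\partial r.
\]
\end{theorem}

We do not claim that $\Theta_{a_0+\pi}$ itself is versally reducible. The proof realizes it as a slice of a larger set that is, and shows that the formula passes to almost every slice.

\begin{proof}
Consider the closed, convex, definable set
\[
\widehat\Theta:=\set{(v,p)\in\R^n\times\Pi_N}{1-\epsilon\big(\ip{a_0(t)}v+p(t)\big)\ge0\ \text{ for all }\epsilon\in\Sigma,\ t\in T}
\]
and the linear maps $J_\pi v:=(v,\ip{\pi(\cdot)}v)$. Then $\Theta_\pi:=\Theta_{a_0+\pi}=J_\pi^{-1}(\widehat\Theta)$. Since $0\in\operatorname{int}\widehat\Theta$, the convex chain rule gives
\begin{equation}\label{eq:chain}
N_{\Theta_\pi}(v)=J_\pi^TN_{\widehat\Theta}(J_\pi v).
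\end{equation}
For $v\ne0$, the linear map $\pi\mapsto\ip{\pi(\cdot)}v$ is onto $\Pi_N$. Hence $(\pi,v)\mapsto J_\pi v$ is a submersion on $\{v\neq0\}$. At $\bar v=0$, an interior point of $\Theta_\pi$, both sides of the asserted formula are $\{0\}$. We therefore consider nonzero $v$ only.
\smallskip

\noindent
\emph{Step 1: a codimension bound.} This step is an explicit case of Tougeron's theorem that finite determinacy holds in general; cf.\ \cite[Chapter III]{GWPL}. Put $q:=n^d+1$. For $f\in\mathcal E_d$, let $I(f):=(\partial_1f,\dots,\partial_df)$ and
\[
\vartheta(f):=\dim\mathcal E_d/(I(f)+\fm^q).
\]
This number depends only on the Taylor polynomial of $f$ of degree $q$. Let $W$ be the set of polynomials $f$ on $\R^d$ of degree at most $q$ with $f(0)=0$, $\nabla f(0)=0$ and $\vartheta(f)\ge q$. We claim that $W$ is an algebraic set of codimension at least $n+d+1$.

The condition $\vartheta(f)\ge q$ is the vanishing of minors of a matrix that depends linearly on $f$. The same equations define an algebraic cone $W_{\mathbb C}$ in the space of complex polynomials of degree at most $q$ without constant or linear terms. Consider the $n$-dimensional subspace of polynomials
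\[
f(t)=u(t_1)+\dots+u(t_d),\qquad u(\theta)=\alpha_2\theta^2+\dots+\alpha_{n+1}\theta^{n+1}.
\]
If $u\ne0$, then $u'$ vanishes at $0$ to some order $j\le n$. The $\partial_if$ then generate the same local ideal as $t_1^j,\dots,t_d^j$, so $\vartheta(f)\le n^d<q$, also over $\mathbb C$. Thus $W_{\mathbb C}$ meets this subspace only at $0$ and has codimension at least $n$. The same bound holds for its real points. Adding the $d+1$ conditions on $f(0)$ and $\nabla f(0)$ proves the claim.

If $\vartheta(f)<q$, then two consecutive ideals in the chain $I(f)+\fm^j$, $j=0,\dots,q$, coincide. Nakayama's lemma therefore gives
\begin{equation}\label{eq:Nak}
\vartheta(f)<q\quad\Longrightarrow\quad\fm^{q-1}\subseteq I(f).
\end{equation}

\noindent
\emph{Step 2: for almost every $\pi$, the set $\widehat\Theta$ is versally reducible at $J_\pi v$ for all nonzero $v\in\Theta_\pi$.} Cover $T$ by finitely many charts. Fix one of them and a sign $\epsilon$. Map $(t,v,\pi)$ to the Taylor polynomial of degree $q$ of $1-\epsilon\ip{a_0+\pi}v$ at $t$. By Lemma~\ref{lem:Hermite} and $N\ge q$, this map is a submersion on $\{v\ne0\}$. The preimage of $W$ is thus a finite union of manifolds of codimension at least $n+d+1$. As $(t,v)$ ranges over a space of dimension $n+d$, the projection of this preimage to the $\pi$-space is a null set.

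Similarly, fix $n+1$ charts and signs. Require the corresponding functions to vanish, together with their gradients, at $n+1$ distinct points. Since $N\ge2n+1$, Lemma~\ref{lem:Hermite} shows that this defines a manifold of codimension $(n+1)(d+1)$. The points and $v$ account for only $(n+1)d+n$ dimensions, so the projection to the $\pi$-space is again null.

Let $\pi$ avoid these null sets, and let $v\in\Theta_\pi\setminus\{0\}$. At a contact point the active function vanishes together with its gradient. Hence $v$ has $s\le n$ contact points. By \eqref{eq:Nak}, each associated algebra $Q(f_j)$ is a quotient of $\mathcal E_d/\fm^{q-1}$. By compactness of $T$, near $J_\pi v$ the set $\widehat\Theta$ is described by the inequalities with the active signs on small disjoint coordinate balls around these points. Finally, $N\ge n(q-1)$. Lemma~\ref{lem:Hermite} thus shows that condition (iii) of Definition~\ref{def:versal} holds with $\ell=0$, by varying $p$ alone.
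\smallskip

\noindent
\emph{Step 3: two further generic properties.} Stratify $\widehat\Theta$ into $\mathcal C^{n+1}$ manifolds as in (T1). For $z\in\widehat\Theta$, let $R(z)$ be the normal space at $z$ to the stratum of $z$. Since the strata lie in $\widehat\Theta$, we have $N_{\widehat\Theta}(z)\subseteq R(z)$. As in \cite{BDLS}, condition (a) then gives $\cL_{\widehat\Theta}(z,y)\subseteq R(z)$ for all $y\in N_{\widehat\Theta}(z)$. By the parametric transversality theorem, for almost every $\pi$ the restriction of $J_\pi$ to $\R^n\setminus\{0\}$ is transversal to all strata. This means that
\begin{equation}\label{eq:trans}
J_\pi^T\text{ is injective on }R(J_\pi v)\quad\text{for all }v\in\Theta_\pi\setminus\{0\}.
\end{equation}
Next, consider the definable set
\[
Y:=\set{(\pi,v,y,\omega)}{v\in\Theta_\pi,\ y\in N_{\widehat\Theta}(J_\pi v),\ \omega\in\lin N_{\widehat\Theta}(J_\pi v)}.
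\]
Suppose that $v\ne0$, $y\in N_{\widehat\Theta}(J_\pi v)$ and $\omega\in\cL_{\widehat\Theta}(J_\pi v,y)$. Submersions are open, so $(\pi,v,y,\omega)\in\cl Y$. If $\pi$ lies outside the null set given by (T2), it follows that $(v,y,\omega)\in\cl(Y_\pi)$. Applying $J_\pi^T$ and \eqref{eq:chain}, we conclude that
\begin{equation}\label{eq:slice}
J_\pi^T\cL_{\widehat\Theta}(J_\pi v,y)\subseteq\cL_{\Theta_\pi}(v,J_\pi^Ty)
\end{equation}
for all such $v$ and $y$.
\smallskip

\noindent
\emph{Step 4: conclusion.} Fix $\pi$ with the properties in Steps 2 and 3, and write $J=J_\pi$. Let $\bar v\ne0$, $\bar x\in N_{\Theta_\pi}(\bar v)$ and $\bar z:=J\bar v$. Take $w\in\ker\partial^2r(\bar x|\bar v)$, with sequences as in \eqref{eq:sec}. By \eqref{eq:chain}, $x_k=J^Ty_k$ and $x_k'=J^Ty_k'$, where $y_k\in N_{\widehat\Theta}(Jv_k)$ and $y_k'\in N_{\widehat\Theta}(Jv_k')$.

The sequences $y_k,y_k'$ are bounded. Otherwise normalization would produce a unit vector in $N_{\widehat\Theta}(\bar z)\cap\ker J^T$, contrary to \eqref{eq:trans}. Again by \eqref{eq:trans}, both converge to the unique $\bar y\in N_{\widehat\Theta}(\bar z)$ with $J^T\bar y=\bar x$. Step 2 and Proposition~\ref{prop:sets} give
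\[
\cK_{\widehat\Theta}(\bar z,\bar y)\subseteq\cL_{\widehat\Theta}(\bar z,\bar y)\subseteq R(\bar z).
\]
Suppose that $\|y_k-y_k'\|/\tau_k\to\infty$ along a subsequence. Using $\|y_k-y_k'\|$ as the scale, we find a unit vector in $\cK_{\widehat\Theta}(\bar z,\bar y)\cap\ker J^T$, which contradicts \eqref{eq:trans}. Hence $(y_k-y_k')/\tau_k$ has a cluster point $\omega\in\cK_{\widehat\Theta}(\bar z,\bar y)$, and $w=J^T\omega$. By \eqref{eq:slice}, $w\in\cL r(\bar x|\bar v)$. The reverse inclusion is Theorem~\ref{thm:main}(a).
\end{proof}

\section{Stability results for versally reducible and atomic regularizers}\label{sec:stab}

The next theorem is the counterpart of \cite[Theorem 5.1]{SHN}. Its hypothesis \eqref{eq:new} holds if $r^*$ is versally reducible at $\bar v$. For the gauges of Theorem~\ref{thm:generic}, it holds for all data.

\begin{theorem}\label{thm:stab}
Let $S$ be given by \eqref{eq:S}, let $\bar x\in S(\bar A,\bar b,\bar\lambda)$, and put $\bar v:=\bar A^T(\bar b-\bar A\bar x)/\bar\lambda$. Suppose that $g=r$ satisfies \eqref{eq:new} at $(\bar x,\bar v)$. Then the condition
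\begin{equation}\label{eq:CQ}
\ker\bar A\cap\cL r(\bar x|\bar v)=\{0\}
\end{equation}
is sufficient for the following property, and it is necessary if $\bar A\bar x\ne\bar b$:
\begin{itemize}
\item[(a)] $S$ is single-valued and Lipschitz on a neighborhood of $(\bar A,\bar b,\bar\lambda)$.
\end{itemize}
If in addition $r=r_a$ is an atomic gauge as in Section~\ref{sec:gauge}, then, whatever the residual, \eqref{eq:CQ} is equivalent to {\rm(a)} and to each of the following:
\begin{itemize}
\item[(b)] $S$ is single-valued on a neighborhood of $(\bar A,\bar b,\bar\lambda)$.
\item[(c)] $S$ is single-valued and semismooth on a neighborhood of $(\bar A,\bar b,\bar\lambda)$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:new}, condition \eqref{eq:CQ} is \eqref{eq:Mord}, which implies (a). Put $\bar u:=(\bar b-\bar A\bar x)/\bar\lambda$. The optimality condition for \eqref{eq:S} shows that
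\begin{equation}\label{eq:realize}
A^T\bar u\in\partial r(x)\quad\Longrightarrow\quad x\in S(A,Ax+\bar\lambda\bar u,\bar\lambda).
\end{equation}
If $\bar u\ne0$, define $A(v):=\bar A+\bar u(v-\bar v)^T/\|\bar u\|^2$, so that $A(v)^T\bar u=v$.

Assume (a) and $\bar u\ne0$. Let $w\in\ker\bar A\cap\ker\partial^2r(\bar x|\bar v)$, with sequences as in \eqref{eq:sec}. By \eqref{eq:realize}, $x_k$ is a solution for the data $(A(v_k),A(v_k)x_k+\bar\lambda\bar u,\bar\lambda)$, and likewise for $x_k'$. Both triples tend to $(\bar A,\bar b,\bar\lambda)$. They differ by $o(\tau_k)$, because $v_k-v_k'=o(\tau_k)$ and $\bar Aw=0$. Hence $x_k-x_k'=o(\tau_k)$ and $w=0$.

Now let $r=r_a$. Then $S$ is definable, so (a) implies (c) by (T3). Clearly (c) implies (b). It remains to show that (b) fails if there is a unit vector $w\in\ker\bar A\cap\cL r(\bar x|\bar v)$. In that case $\bar v\notin\operatorname{int}\Theta_a$, so $\bar v\ne0$ and $\bar u\ne0$. Take $(x_k,v_k)\to(\bar x,\bar v)$ and $w_k\to w$, with $x_k$ in the relative interior of $N_{\Theta_a}(v_k)$ and $w_k\in\lin N_{\Theta_a}(v_k)$.

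For large $k$ we have $w_k\ne0$, so $N_{\Theta_a}(v_k)$ contains an atom $a_k$ with $\ip{a_k}{v_k}=1$. The atoms are bounded, and $\ip{v_k}{w_k}\to\ip{\bar u}{\bar Aw}=0$. After replacing $w_k$ by $w_k-\ip{v_k}{w_k}a_k$ and normalizing, we may therefore assume that $\ip{v_k}{w_k}=0$ and $\|w_k\|=1$. The matrices
\[
A_k:=A(v_k)(I-w_kw_k^T)
\]
tend to $\bar A$ and satisfy $A_k^T\bar u=v_k$ and $A_kw_k=0$. By \eqref{eq:realize}, $x_k+\theta w_k\in S(A_k,A_kx_k+\bar\lambda\bar u,\bar\lambda)$ for all small $|\theta|$. Thus (b) fails.
\end{proof}

\subsection{The Fourier atomic norm}
Let $T$ be the circle, $\Sigma=\{-1,1\}$, $n=2N+1$ and
\[
a(t)=(1,\cos t,\sin t,\dots,\cos Nt,\sin Nt).
\]
Then $r_a(x)$ is the least total variation of a real signed measure with Fourier coefficients $x$. Problem \eqref{eq:S} is the Beurling LASSO with band-limited measurements \cite{DP}, written in terms of these coefficients. No perturbation of $a$ is needed here.

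\begin{corollary}\label{cor:Fourier}
The norm $r=r_a$ satisfies \eqref{eq:new} at every $(\bar x,\bar v)\in\gph\partial r$. Put $\bar p:=\ip{a(\cdot)}{\bar v}$. If $\bar p\equiv1$ or $\bar p\equiv-1$, the kernel is $\R^n$. Otherwise, let $t_1,\dots,t_s$ be the zeros of $1-|\bar p|$, with orders $2k_1,\dots,2k_s$. Then
\begin{equation}\label{eq:Fourier}
\ker\partial^2r(\bar x|\bar v)=\lin\set{a^{(l)}(t_j)}{1\le j\le s,\ 0\le l<k_j}.
\end{equation}
In this case, in the setting of Theorem~\ref{thm:stab}, each of {\rm(a)}--{\rm(c)} holds if and only if the vectors $\bar Aa^{(l)}(t_j)$, $1\le j\le s$, $0\le l<k_j$, are linearly independent.
\end{corollary}

\begin{proof}
If $\bar p\equiv\pm1$, then $\para\partial r^*(\bar v)=\lin a(T)=\R^n$, and Theorem~\ref{thm:main}(a) applies. If $s=0$, then $\bar v\in\operatorname{int}\Theta_a$ and all sets in question are $\{0\}$. Assume from now on that $\bar p$ is nonconstant and $s\ge1$.

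In a coordinate centered at $t_j$, the active function is $f_j(t)=\alpha_j(t)t^{2k_j}$ with $\alpha_j$ smooth and positive. Thus $Q(f_j)=\mathcal E_1/(t^{2k_j-1})$. The nonzero trigonometric polynomial $\bar p'$ has at most $2N$ zeros counted with multiplicity, so $\sum_j(2k_j-1)\le2N$. Any Hermite interpolation problem with at most $2N+1$ conditions is solvable by trigonometric polynomials of degree at most $N$. Hence $\Theta_a$ is versally reducible at $\bar v$, and \eqref{eq:new} holds. The same fact shows that the vectors in \eqref{eq:Fourier} are linearly independent. Denote their span by $E$.

Choose $k_j$ distinct nodes near each $t_j$. The values of $a$ at these nodes span the same space as the associated divided differences of orders $0,\dots,k_j-1$. As the nodes tend to $t_j$, the divided differences tend to $a^{(l)}(t_j)/l!$. The span of the values at all nodes therefore tends to $E$.

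For $v\in\Theta_a$ near $\bar v$, all contact points lie near the $t_j$. By Rolle's theorem, the active function has at most $2k_j$ zeros near $t_j$, counted with multiplicity, and each is at least double. So there are at most $k_j$ contact points near $t_j$. This gives $\cL r(\bar x|\bar v)\subseteq E$.

For the converse, apply Lemma~\ref{lem:local}(a) to $G(t,y)=\alpha_j(t)\prod_{i=1}^{k_j}(t-y_i)^2$. It yields arbitrarily small $c^j\in\Omega(f_j)$ such that $Z(c^j)$ has $k_j$ elements. The map $H$ in \eqref{eq:H} is a submersion at $\bar v$, so $(c^1,\dots,c^s)=H(v)$ for points $v$ arbitrarily close to $\bar v$. By Lemma~\ref{lem:local}(a) again, such a $v$ lies in $\Theta_a$ and has $k_j$ contact points near each $t_j$. Along these points $\lin N_{\Theta_a}(v)\to E$. Moreover, $\bar x$ is a nonnegative combination of the active atoms at the $t_j$, so it is a limit of elements of $N_{\Theta_a}(v)$. Thus $E\subseteq\cL r(\bar x|\bar v)$. The last assertion follows from Theorem~\ref{thm:stab}.
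\end{proof}

\subsection{PLQ penalties}
Theorem~\ref{thm:main}(a) also bears on the regularizers $r=\theta_{\mathcal P,B}\circ M$ of \cite[Section 5.2]{SHN}. Here $\theta_{\mathcal P,B}(z)=\sup_{y\in\mathcal P}\{\ip zy-\frac12y^TBy\}$, with $\mathcal P$ polyhedral and $B$ positive semidefinite. Question iii) of \cite[Section 6]{SHN} asks whether $r^*$ is always $\mathcal C^2$-cone reducible.

\begin{example}\label{ex:PLQ}
Take $\mathcal P=\R^3_+$, $B=I$ and $Mx=(x_1,x_2,-x_1-x_2)$. Then
\[
r(x)=\tfrac12(x_1)_+^2+\tfrac12(x_2)_+^2+\tfrac12(-x_1-x_2)_+^2.
\]
The origin is the only minimizer, so $\para\partial r^*(0)=\{0\}$. For $\theta>0$, the gradient of $r$ equals $(\theta,0)$ on the segment $\{\theta\}\times[-\theta,0]$. Hence $e_2\in\cL r(0|0)\subseteq\ker\partial^2r(0|0)$. Thus \eqref{eq:old} fails, and $r^*$ is not $\mathcal C^2$-cone reducible at $0$. Since $\ker B=\{0\}$, the example satisfies the compactness condition under which \cite[Theorem 5.12]{SHN} asserts \eqref{eq:old}. That statement, which we have not used, therefore needs an additional hypothesis.
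\hfill$\diamond$
\end{example}

\section{Final Remarks}\label{sec:final}

For versally reducible conjugates and for generic atomic gauges, every direction in the kernel of the generalized Hessian is a limit of directions along which the function is exactly affine. For the gauges, this explains why a loss of Lipschitz stability always comes with a loss of uniqueness for nearby data. Example~\ref{ex:curves}(b) shows that some hypothesis is needed for this. We close with three questions.
\begin{itemize}
\item[i)] Does Theorem~\ref{thm:generic} hold for an open dense set of smooth maps $a$, and for manifolds with corners?
\item[ii)] Do multivariate Fourier atomic norms and tensor nuclear norms satisfy \eqref{eq:new} at every point? Their contact sets can have positive dimension, which the semi-infinite constraints in Definition~\ref{def:versal} do not allow.
\item[iii)] Is there an explicit description of the set $\Xi$, analogous to \eqref{eq:Fourier}, for contacts of corank at least two?
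\end{itemize}

\end{document}
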